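# Tight Bounds for Euclidean 2-Clustering in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the time needed to split $n$ points of $\mathbb{R}^d$, for fixed $d\ge 2$, into two clusters with minimum sum of squared distances from the centroids. Trying all separating hyperplanes takes $O(n^d)$ time. We prove that an $O(n^{d-\delta})$ algorithm, for any $\delta>0$, would beat exhaustive search by a fixed power for constraint satisfaction of arbitrary arity, and hence for SAT and Max-SAT with clauses of unbounded length. Unless this is possible, the problem needs essentially quadratic time already in the plane. If the cluster sizes must differ from $n/2$ by less than $n^\beta$, the corresponding lower bound is $n^{d-1+\beta-o(1)}$. These bounds hold even for approximation within a factor $1+n^{-2}$. We also give a deterministic $(1+\varepsilon)$-approximation algorithm for the unconstrained problem that runs in $\tilde O(n+\varepsilon^{-d/2})$ time. Under the same hypothesis, the exponent $d/2$ is optimal.

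*Keywords:* 2-means, cluster size constraints, fine-grained complexity, approximation algorithms, ridge functions

## 1. Introduction

Sum-of-squares clustering divides $n$ points of $\mathbb{R}^d$ into groups so as to minimize the total squared distance between the points and the centroids of their groups. The case of two groups, known as 2-means, is the smallest nontrivial one. It arises both with and without constraints on the sizes of the groups.

When $d$ is part of the input the problem is NP-hard, also with equal sizes [3, 5]. When $d$ is fixed it is polynomial, because optimal clusters are separated by a hyperplane [17]. A traversal of the dual arrangement [12] evaluates all such bipartitions in $O(n^d)$ time.

In the plane, Lin, Bertoni and Goldwurm [18] solve the problem for one prescribed size $k$ in $O(nk^{1/3}\log^2 n)$ time, and for all sizes together in $O(n^2\log n)$ time. Their first algorithm enumerates $k$-sets. By the bound on $k$-sets announced by Gu [16], it actually takes $n^{1+o(1)}$ time.

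All these methods inspect every admissible hyperplane, and we ask whether that is necessary. Bai, Fomin and Xu [4] prove that 2-means is W[1]-hard in the parameter $d$, and conditional bounds on the growth of the exponent appear in [4, 8]. These results do not determine the exponent in any given dimension, and they give no lower bound for two clusters in the plane.

Our main result is a deterministic reduction that loses nothing in the exponent (Theorem 2). If exhaustive search is essentially optimal for constraint satisfaction of arbitrary arity, then:

- 2-means in $\mathbb{R}^d$ requires $n^{d-o(1)}$ time, so the algorithm of [18] for all sizes is essentially optimal;
- with equal cluster sizes it requires $n^{d-1-o(1)}$ time;
- with sizes differing from $n/2$ by less than $n^\beta$ it requires $n^{d-1+\beta-o(1)}$ time.

The choice of hypothesis needs care. The 3SUM and hyperclique hypotheses have been refuted [1, 2, 14], and a subexponential algorithm for satisfiability with clauses of fixed length has been announced (see [4, Section 1.2]). We assume neither of those hypotheses, nor the Exponential Time Hypothesis. Ours can fail only if one fixed power is saved both for Max-SAT with clauses of unbounded length and for hypercliques of every uniformity (Proposition 4). To our knowledge neither saving is known.

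Lower bounds for other problems on hyperplanes have been derived from affine degeneracy [20] and from arithmetic progressions [13]. There, labels or obstacles reward and penalize individual hyperplanes. In 2-means all points play the same role, so a different mechanism is needed. We build a point set on which a $d$-parameter family of hyperplanes gives almost the same cost. Small displacements of the points then write a prescribed trigonometric sum into that cost.

We also determine the cost of $(1+\varepsilon)$-approximation. The algorithms of [17, 19] multiply a near-linear function of $n$ by $\varepsilon^{-O(d)}$. Running the exact algorithm on a coreset [9] gives an additive term $\tilde O(\varepsilon^{-2d})$. We obtain $\tilde O(n+\varepsilon^{-d/2})$ unconditionally (Theorem 3), which matches our lower bound. Finally, we reduce size constrained approximation to the planar problem of [18] (Theorem 4). Together with Gu's bound, this shows that Theorem 2 is tight for all $d$ and $\beta$.

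## 2. Problem definition

Throughout, $d\ge2$ is fixed, $\|\cdot\|$ is the Euclidean norm, and $\tilde O$ hides powers of $\log n$ and $\log(1/\varepsilon)$. A set is in *general position* if no hyperplane contains $d+1$ of its points. Intermediate constructions may contain repeated points.

For a nonempty finite $A\subset\mathbb{R}^d$ put $S_A=\sum_{p\in A}p$. Its *centroid* is $C_A=S_A/|A|$ and its *weight* is $W(A)=\sum_{p\in A}\|p-C_A\|^2$. We set $W(\emptyset)=0$ and $W(A,B)=W(A)+W(B)$.

> **2-SCC-$d$ problem.** Given a set $X\subset\mathbb{R}^d$ of $n$ points and a set $\mathcal K\subseteq\{1,\dots,n-1\}$ of admissible sizes, find a bipartition $\{A,B\}$ of $X$ with $|A|\in\mathcal K$ that minimizes $W(A,B)$.

The problem is *plain* if $|\mathcal K|=1$ and *unconstrained* if all sizes are admissible. The *full* problem asks for the optimal weight for each size. The problem with *tolerance* $w$ has $n$ even and admits the sizes $k$ with $|k-n/2|<w$. Tolerance $1$ thus means equal sizes, and tolerance $n$ means no constraint.

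For nonempty $A$ and every $a\in\mathbb{R}^d$ we have

$$\sum_{p\in A}\|p-a\|^2=W(A)+\frac1{|A|}\Big\|\sum_{p\in A}(p-a)\Big\|^2. \tag{1}$$

Hence every assignment of the points to two centres costs at least the unconstrained optimum $W^*$, even if one centre is unused.

The *gain* of a bipartition is $G(A,B)=W(X)-W(A,B)$. Write a point as $p=(y,a)$, with *height* $y\in\mathbb{R}$ and $a\in\mathbb{R}^{d-1}$, and set $\hat p=(y,1,a)\in\mathbb{R}^{d+1}$. The first equality below is [18, Proposition 1].

**Proposition 1.** *Let $C_X=0$, $|A|=k$, $\mu=|A|-|B|$ and $v=\sum_{p\in A}\hat p-\sum_{p\in B}\hat p$. Then*

$$G(A,B)=\frac{n\|S_A\|^2}{k(n-k)}=\frac{k(n-k)}{n}\|C_A-C_B\|^2=n+n\,\frac{\|v\|^2-n^2}{n^2-\mu^2}.$$

*Proof.* The first two equalities follow from (1) with $a=0$ and from $S_B=-S_A$. For the third, use $\|v\|^2=4\|S_A\|^2+\mu^2$ and $4k(n-k)=n^2-\mu^2$. □

Our reduction runs on a word RAM. Our algorithms use a real RAM with square roots and rounding.

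## 3. Some notions on ridge functions

A *ridge function* on $\mathbb{R}^d$ has the form $z\mapsto\psi(\langle\ell,z\rangle)$. We only use vectors $\ell$ with first coordinate $1$.

Fix an even integer $D\ge2$ and let

$$P(z)=\sum_{i=0}^{D}\binom{1/2}{i}\|z\|^{2i},\qquad E=\{1\}\times\{-D,\dots,D\}^{d-1}.$$

Since $0<\binom{1/2}{D+1}\le1$, Taylor's formula with Lagrange remainder gives

$$0\le\sqrt{1+\|z\|^2}-P(z)\le\|z\|^{2D+2}\qquad(z\in\mathbb{R}^d). \tag{2}$$

It is classical that polynomials are sums of ridge functions [21]. We need the summands to be strongly convex.

**Lemma 1.** *There are $c_1,s_0\in(0,1]$, depending only on $d$ and $D$, with the following property. For every quadratic form $Q$ whose coefficients are at most $c_1$ in absolute value, one can compute polynomials $\chi_\ell$, $\ell\in E$, such that*

$$P(z)-1-Q(z)=\sum_{\ell\in E}\chi_\ell(\langle\ell,z\rangle),$$

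*where $\chi_\ell(0)=\chi_\ell'(0)=0$ and $c_1\le\chi_\ell''\le1/c_1$ on $I=[-s_0,s_0]$.*

*Proof.* For $i\le2D$, the powers $\langle\ell,z\rangle^i$ with $\ell\in E$ span the homogeneous polynomials of degree $i$. Indeed, suppose a linear functional vanishes on them. Applied to $\langle(1,a),z\rangle^i$, it gives a polynomial in $a$ of degree at most $2D$ that vanishes on $\{-D,\dots,D\}^{d-1}$. This polynomial is therefore zero. Its coefficients are nonzero multiples of the values of the functional on the monomials, so the functional is zero.

Give each nonzero integer in $[-D,D]$ probability $1/\sum_{i=-D}^Di^2$, and give $0$ the remaining probability, which is positive. This distribution has mean $0$ and variance $1$. The product distribution yields weights $\theta_\ell>0$ with $\sum_\ell\theta_\ell\langle\ell,z\rangle^2=\|z\|^2$.

The quadratic part of $P-1-Q$ thus equals $\sum_\ell(\theta_\ell/2-b_\ell)\langle\ell,z\rangle^2$, where each $b_\ell$ is a fixed linear function of $Q$. The parts of higher degree have fixed representations, independent of $Q$. It remains to take $c_1$ and $s_0$ small enough. □

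The next lemma represents a strongly convex function by a list of heights.

**Lemma 2 (Column Lemma).** *Let $\psi''\ge\rho>0$ on $I$, and let $M>0$ be even. There are $y_1,\dots,y_M\in I$ and a number $e$ with $|e|\le M+|\min_I\psi|$ such that*

$$\Lambda(\sigma,s)=e+\sum_{i=1}^M\sigma_i(y_i+s),\qquad \sigma\in\{\pm1\}^M,\ s\in I,$$

*has the following properties.*

*(a) $\Lambda(\sigma,s)\le\psi(s)$ for all $\sigma$ and $s$.*

*(b) For every even $\mu$ with $|\mu|\le M$ there is $\sigma$ with $\sum_i\sigma_i=\mu$ and $\Lambda(\sigma,s)\ge\psi(s)-(\psi'(s)-\mu)^2/(2\rho)$ for all $s$.*

*Proof.* The function $\tau(\mu)=\min_{s\in I}(\psi(s)-\mu s)$ is concave and $s_0$-Lipschitz. Set

$$y_i=\frac{\tau(2i-M)-\tau(2i-2-M)}2,\qquad e=\frac{\tau(M)+\tau(-M)}2 .$$

The bounds on $y_i$ and $e$ follow from the Lipschitz property, and concavity gives $y_1\ge\dots\ge y_M$. Among the sign vectors with sum $\mu$, the value $\Lambda$ is therefore largest when the positive signs come first. For that vector the sums telescope, and $\Lambda(\sigma,s)=\tau(\mu)+\mu s\le\psi(s)$. This proves (a).

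For $s'\in I$ we have

$$\psi(s')-\mu s'\ge\psi(s)-\mu s+(\psi'(s)-\mu)(s'-s)+\tfrac\rho2(s'-s)^2 .$$

Minimizing over $s'$ proves (b). □

## 4. Encoding a trigonometric sum in a point set

A *trigonometric sum of size $K$* is a function on $\mathbb{R}^d$ of the form

$$f(x)=\gamma_0+\sum_{j=1}^K\gamma_j\cos(2\pi\langle\omega_j,x\rangle+\varphi_j),\qquad \omega_j\in[1,2]^d,\quad\sum_{j=0}^K|\gamma_j|\le K.$$

Its parameters are assumed to be available to $O(\log n)$ bits, where $n$ is defined below.

Fix an integer $R\ge1$, and let $D$ be the least even integer with $D\ge R+6$. Take an even integer $T\ge C_0K$ and an integer $N$ with $1\le N\le T^R$. In this section the constants in $O(\cdot)$ depend only on $d$ and $R$. The constant $C_0$ is chosen last, so every quantity of order $O(K/T)$ may be assumed as small as we wish. Put

$$n=NT^6,\qquad M=\frac n{T^2},\qquad\rho=\frac nT,\qquad\lambda=\frac{T^3}n,\qquad\kappa=\frac{T^2}n.$$

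### 4.1. Columns and anchors

For $j=1,\dots,K$ define $\ell_j=\omega_j/\omega_{j1}$ and

$$\psi_j(s)=\rho s^2+\kappa\gamma_j\cos(2\pi\omega_{j1}s/\lambda+\varphi_j).$$

Then $\psi_j''\ge2\rho-16\pi^2Kn/T^4\ge\rho$.

The form $Q(z)=T^{-1}\sum_{j\le K}\langle\ell_j,z\rangle^2$ has coefficients $O(K/T)$, so Lemma 1 applies to it. Let $J=K+|E|=O(K)$. List the elements of $E$ as $\ell_{K+1},\dots,\ell_J$, and set $\psi_j=n\chi_{\ell_j}$ for $j>K$. These functions satisfy $\psi_j''\ge c_1n\ge\rho$ on $I$. By construction,

$$n+\kappa\gamma_0+\sum_{j=1}^J\psi_j(\langle\ell_j,z\rangle)=nP(z)+\kappa f(z/\lambda). \tag{3}$$

Apply Lemma 2 to each $\psi_j$, obtaining heights $y_{ji}$, a number $e_j$ and a function $\Lambda_j$. Since $|\min_I\psi_j|\le\kappa K\le1$, we have $|e_j|\le2M$. Writing $\ell_j=(1,a_j)$, we call the $M$ points $(y_{ji},a_j)$ the $j$-th *column*. The columns contain $JM=O(nK/T^2)$ points in all.

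The other $n_0=n-JM$ points form two *anchors*: $n_0/2$ copies of $\bar p+(H,0)$ and $n_0/2$ copies of $\bar p-(H,0)$. We choose $\bar p$ so that the whole multiset $X$ has centroid $0$, and we define $H$ by

$$n_0H=n+\kappa\gamma_0+\sum_{j=1}^Je_j.$$

Thus $|n_0H-n|\le3JM$, and every point of $X$ has norm $O(1)$.

Call a bipartition *proper* if the upper anchor lies in $A$ and the lower anchor lies in $B$. It is described by one sign vector $\sigma_j$ for each column, with $+1$ standing for $A$. The anchors contribute $(n_0H,0,\dots,0)$ to the vector $v$ of Proposition 1. Therefore, whenever all $\langle\ell_j,z\rangle$ lie in $I$,

$$\langle v,(1,z)\rangle=n+\kappa\gamma_0+\sum_{j=1}^J\Lambda_j(\sigma_j,\langle\ell_j,z\rangle). \tag{4}$$

### 4.2. The gain of a bipartition

**Proposition 2.** *If $f\le0$ on $\mathbb{R}^d$, then every bipartition of $X$ has gain at most $n$.*

*Proof.* Consider a bipartition of maximum gain, which we may assume to be positive. Reassign every point to the nearer centroid, breaking all ties in the same way. This does not decrease the gain, so we may assume that neither anchor is split.

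Suppose both anchors lie in one cluster, say $B$. Then $k=|A|\le JM$, and the gain is $\frac{nk}{n-k}\|C_A\|^2=O(JM)<n$.

Otherwise we may assume that the bipartition is proper. Write $v=(v_0,v')$ with $v'\in\mathbb{R}^d$. Then $v_0\ge n-4JM\ge n/2$ and $\|v'\|=O(JM)$. So $z=v'/v_0$ has norm $O(K/T^2)$, and all $\langle\ell_j,z\rangle$ lie in $I$. By (4), Lemma 2(a), (3) and (2),

$$\|v\|\sqrt{1+\|z\|^2}=\langle v,(1,z)\rangle\le nP(z)+\kappa f(z/\lambda)\le n\sqrt{1+\|z\|^2}.$$

Hence $\|v\|\le n$, and Proposition 1 gives the claim. □

**Proposition 3.** *Let $x\in\mathbb{Z}^d$ satisfy $\|x\|_\infty\le N$ and $f(x)\ge1$. Then some bipartition of $X$ has gain at least $n+\kappa/2$ and satisfies $\big||A|-n/2\big|\le T^3|x_1|$.*

*Proof.* Put $z=\lambda x$ and $s_j=\langle\ell_j,z\rangle$. Since $\|z\|_\infty\le T^{-3}$, we have $s_j\in I$ and

$$|\psi_j'(s_j)|=O(n/T^3)+O(K/T)\le M-2 .$$

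Round each partial sum of $\psi_1'(s_1),\dots,\psi_J'(s_J)$ to a nearest even integer, and take consecutive differences. This gives even integers $\mu_j$ with $|\mu_j-\psi_j'(s_j)|\le2$. Their sum $\mu$ is an even integer nearest to $\sum_j\psi_j'(s_j)$. Choose $\sigma_j$ by Lemma 2(b) with sum $\mu_j$. The resulting proper bipartition has $|A|-|B|=\mu$.

To bound $\mu$, differentiate (3) with respect to $z_1$. Every $\ell_j$ has first coordinate $1$, and $|\partial_1P(z)|\le2|z_1|$ for small $z$. Hence

$$\Big|\sum_j\psi_j'(s_j)\Big|\le2n|z_1|+\frac\kappa\lambda\,4\pi K<2T^3|x_1|+1.$$

As $2T^3|x_1|$ is even, it follows that $|\mu|\le2T^3|x_1|$. This is the size bound.

By (4), Lemma 2(b) and (3),

$$\|v\|\sqrt{1+\|z\|^2}\ge\langle v,(1,z)\rangle\ge nP(z)+\kappa-2J/\rho .$$

Here $2J/\rho=2\kappa J/T\le\kappa/4$. Moreover $\|z\|\le1/T$ and $T^D\ge n$, so $n\|z\|^{2D+2}\le\kappa/4$. By (2), the right-hand side is at least $n\sqrt{1+\|z\|^2}+\kappa/2$. Thus $\|v\|\ge n+\kappa/4$, and Proposition 1 gives $G(A,B)\ge n+(\|v\|^2-n^2)/n\ge n+\kappa/2$. □

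### 4.3. Integer points in general position

**Theorem 1.** *Given $f$, $T$ and $N$ as above, one can compute in $\tilde O(n)$ time a number $W_0$ and a set of $n=NT^6$ points in general position, with integer coordinates in $[-n^5,n^5]$, such that:*

*(i) if $f(x)\ge1$ for some $x\in\mathbb{Z}^d$ with $\|x\|_\infty\le N$, then some bipartition with $\big||A|-n/2\big|\le T^3|x_1|$ has weight at most $W_0$;*

*(ii) if $f\le0$ on $\mathbb{R}^d$, then every bipartition has weight greater than $(1+n^{-2})W_0$.*

*Proof.* Each value $\tau(\mu)$ in Lemma 2 is the minimum of an explicit convex function whose derivatives are polynomially bounded in $n$. Bisection computes it to $O(\log n)$ bits in polylogarithmic time. We can therefore compute all points of $X$ within distance $n^{-4}$ in $\tilde O(n)$ time.

For general position we use the moment curve modulo a prime, a device due to Erdős. Take a prime between $n$ and $2n$. Move the $i$-th point by $O(n^{-3})$ to a point $n^{-4}u_i$, where $u_i\in\mathbb{Z}^d$ is congruent to $(i,i^2,\dots,i^d)$ modulo the prime. The Vandermonde determinant shows that the resulting set $X'$ is in general position.

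For a fixed partition, the square root of the weight is the norm of an orthogonal projection of the vector listing all $nd$ coordinates. It therefore changes by $O(n^{-5/2})$. All weights are $O(n)$, so each of them, including $W(X)$, changes by $O(n^{-2})\le\kappa/16$.

Set $W_0=W(X')-n-\kappa/4$. Proposition 3 gives (i). In case (ii), Proposition 2 shows that every bipartition of $X'$ has weight at least $W_0+\kappa/8$. This exceeds $(1+n^{-2})W_0$, because $W_0=O(n)$ and $\kappa=T^2/n$. Finally, multiply the points by $n^4$ and $W_0$ by $n^8$. □

## 5. Lower bounds for the plain and the full problem

> **Max-CSP problem.** Given $\nu$ variables ranging over $\{0,\dots,q-1\}$, where $q\ge\max\{2,\nu^2\}$, a list of $m$ constraints, each given by a truth table on at most $r$ variables, and an integer $t\in\{1,\dots,m\}$, decide whether some assignment satisfies at least $t$ constraints.

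**Hypothesis H.** *There is no constant $c<1$ such that Max-CSP can be solved in $(mq^r)^{O(1)}q^{c\nu}$ time.*

The arity $r$ is unrestricted, and $c$ may not depend on it.

**Proposition 4.** *Suppose Max-CSP can be solved in $(mq^r)^{O(1)}q^{c\nu}$ time, and let $c'>c$. Then:*

*(a) Max-SAT with $\nu$ variables and at most $2^{\nu^{1/3}}$ clauses of arbitrary length can be solved in $O(2^{c'\nu})$ time;*

*(b) for every $h$ and all sufficiently large $k$, a $k$-clique in an $h$-uniform hypergraph on $q$ vertices can be detected in $O(q^{c'k})$ time.*

*Proof.* For (a) we use Schuler's branching [23], applied to Max-SAT in [10]. While some clause has more than $r=\lceil\sqrt\nu\rceil$ literals, select $r$ of them. In one branch, shorten the clause to these literals. In the other, set them all to false.

No branch increases the value of an assignment. An optimal assignment keeps its value along the path that takes the first branch exactly when it satisfies a selected literal. A path has at most $m$ steps of the first kind and $\sqrt\nu$ of the second, so there are at most $(m+\nu+1)^{\sqrt\nu}=2^{o(\nu)}$ leaves.

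At each leaf, group the variables into blocks of $b=\lceil\nu^{1/4}\rceil$ and regard each block as one variable with $q=2^b$ values. Then $mq^r=2^{o(\nu)}$, and trying all thresholds takes $2^{c\nu+o(\nu)}$ time.

For (b), use $k$ variables and one constraint for each $h$ of them. The time is $O(q^{ck+O(h)})$. □

In comparison, the hyperclique algorithm of [14] takes $O(q^{(1-\epsilon_h)k})$ time, with a saving $\epsilon_h$ that depends on $h$.

### 5.1. From constraints to trigonometric sums

We encode assignments by residues modulo primes, an idea that goes back to Plaisted [22].

**Lemma 3.** *Consider a Max-CSP instance with $q$ larger than a suitable constant, and divide its variables into $d$ groups of sizes $\nu_1,\dots,\nu_d\ge0$. There is a trigonometric sum $f$ of size $K=(mq^r)^{O(1)}$ such that:*

*(a) if the answer is yes, then $f(x)\ge1$ for some $x\in\mathbb{Z}^d$ with $0\le x_g<(2q)^{\nu_g}$ for all $g$;*

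*(b) if the answer is no, then $f\le0$ on $\mathbb{R}^d$.*

*Its parameters can be computed in time polynomial in $K$ and the number of bits required.*

*Proof.* Since $\nu\le\sqrt q$, we can give the variables distinct primes $q_i\in[q,2q]$. A vector $x\in\mathbb{Z}^d$ assigns to variable $i$, in group $g$, the value $(x_g\bmod q_i)\bmod q$. By the Chinese Remainder Theorem, every assignment comes from a vector in the range stated in (a).

Each constraint is a $0/1$ function on a product of at most $r$ groups $\mathbb{Z}_{q_i}$. Its real Fourier expansion has at most $2(2q)^r$ sine and cosine terms, with coefficients in $[-1,1]$. Their arguments have the form $2\pi\langle\omega,x\rangle$. Adding an integer vector to $\omega$ does not change the values on $\mathbb{Z}^d$, so we may take $\omega\in[1,2]^d$.

Let $f_0$ be the sum of these expansions. At an integer point it counts the satisfied constraints. On $\mathbb{R}^d$ it is $L$-Lipschitz for the maximum norm, with $L=26dm(2q)^r$.

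Let $u_0=(1,\dots,1)$, and let $u_g$ be obtained from $u_0$ by changing the $g$-th coordinate to $2$. Define

$$f(x)=1+2(f_0(x)-t)-2L^2\sum_{g=0}^d\big(1-\cos2\pi\langle u_g,x\rangle\big).$$

After padding with zero terms, this is a trigonometric sum of size $O(L^2)$. The last sum vanishes on $\mathbb{Z}^d$, which proves (a).

For (b), let $\xi$ be the distance from $x$ to $\mathbb{Z}^d$ in the maximum norm. Since $x_g=\langle u_g,x\rangle-\langle u_0,x\rangle$, one of the $d+1$ inner products is at distance at least $\xi/2$ from $\mathbb{Z}$. As $1-\cos2\pi s\ge8s^2$ for $|s|\le1/2$, the last sum is at least $2\xi^2$. Also $f_0(x)\le t-1+L\xi$. Hence $f(x)\le-1+2L\xi-4L^2\xi^2<0$. □

### 5.2. The reduction

**Theorem 2.** *Let $\beta\in[0,1]$ be rational, $\alpha=d-1+\beta$ and $c\ge1/\alpha$. Suppose 2-SCC-$d$ with tolerance $n^\beta$ can be approximated within a factor $1+n^{-2}$ in $O(n^{c\alpha})$ time, on sets in general position with integer coordinates in $[-n^5,n^5]$. Then, for every $c'>c$, Max-CSP can be solved in $(mq^r)^{O(1)}q^{c'\nu}$ time.*

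*Proof.* If $q$ is bounded then so is $\nu$, and exhaustive search suffices. We therefore assume that $q$ is large.

Put $\lfloor\beta\nu/\alpha\rfloor$ variables in the first group and at most $\nu/\alpha+2$ in each of the others. Let $f$, of size $K$, be given by Lemma 3, and set $Y=(2q)^{\nu/\alpha+2}$. A yes-instance has a witness $x$ with $\|x\|_\infty\le Y$ and $0\le x_1<Y^\beta$.

Let $b=\lceil3/\beta\rceil$ if $\beta>0$, and $b=0$ otherwise. Fix a small $\delta>0$ and apply Theorem 1 with

$$R=b+1+\lceil1/\delta\rceil,\qquad T=2\lceil C_0K+Y^\delta\rceil,\qquad N=\lceil Y\rceil T^b.$$

The condition $N\le T^R$ holds.

The bipartition in Theorem 1(i) is admissible. Indeed, if $\beta>0$ then $T^3x_1<T^3Y^\beta\le N^\beta\le n^\beta$. If $\beta=0$ then $x_1=0$, and the clusters have equal sizes. The approximation algorithm therefore returns a weight at most $(1+n^{-2})W_0$ exactly on yes-instances.

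Finally, $n\le K^{O(1)}Y^{1+(b+6)\delta}$ and $Y^\alpha=(2q)^{\nu+2\alpha}$. The construction and the call to the algorithm together take time

$$(mq^r)^{O(1)}(2q)^{c(1+(b+7)\delta)\nu}.$$

For $\delta$ small and $q$ large this is within the stated bound. □

**Corollary 1.** *Assume Hypothesis H, and let $d\ge2$ and $\delta>0$.*

*(a) Neither the unconstrained nor the full problem in $\mathbb{R}^d$ can be solved in $O(n^{d-\delta})$ time.*

*(b) For rational $\beta\in[0,1]$, the problem with tolerance $n^\beta$ cannot be solved in $O(n^{d-1+\beta-\delta})$ time. In particular, the plain problem cannot be solved in $O(n^{d-1-\delta})$ time.*

*(c) The unconstrained problem has no $(1+\varepsilon)$-approximation algorithm running in $O(n^{d-\delta}+\varepsilon^{-d/2+\delta})$ time.*

*Proof.* The case $d=2$, $\beta=0$ of (b) is trivial. In every other case such an algorithm satisfies the assumption of Theorem 2 with some $c<1$. For (a) and (c) take $\beta=1$, and for (c) also take $\varepsilon=n^{-2}$. □

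## 6. Approximating the unconstrained problem

Assume $C_X=0$ and $0<\varepsilon\le1/2$. Fix an optimal bipartition $\{A,B\}$ with $k=|A|\le n/2$. Write $a=C_A$, $b=C_B$ and $\Delta=\|a-b\|>0$. The origin lies between $a$ and $b$, so $\|a\|,\|b\|\le\Delta$.

The affine function

$$h(p)=\|p-b\|^2-\|p-a\|^2$$

is nonnegative on $A$ and nonpositive on $B$. For any $A'\subseteq X$, assigning $A'$ to $a$ and the other points to $b$ costs

$$W^*+\sum_{p\in A\triangle A'}|h(p)|. \tag{5}$$

### 6.1. A margin result

Optimality limits how many points lie near the separating hyperplane. As a result, an error of order $\gamma$ in locating the hyperplane costs only order $\gamma^2$, however the doubtful points are assigned.

**Lemma 4 (Margin Lemma).** *Let $0<\gamma\le1/(42d)$ and $Z=\{p\in X:|h(p)|\le\gamma\Delta(\|p\|+\Delta)\}$. Then $\sum_{p\in Z}|h(p)|=O(\gamma^2k\Delta^2)$.*

*Proof.* For $p\in Z$ put $r_p=\|p-a\|$. Then

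$$\Delta^2-2\Delta r_p\le h(p),\qquad |h(p)|\le\gamma\Delta(r_p+2\Delta).$$

These inequalities give $r_p\ge\Delta/3$ and $|h(p)|\le7\gamma\Delta r_p$.

Divide $Z$ into $4d$ classes, according to the cluster of $p$ and to the index and sign of a coordinate of $p-a$ of largest absolute value. For a nonempty class $F$ put $\Sigma=\sum_{p\in F}r_p$. Then

$$\Big\|\sum_{p\in F}(p-a)\Big\|\ge\Sigma/\sqrt d,\qquad|F|\le3\Sigma/\Delta.$$

Let $A'=A\triangle F$. We have $\sum_{p\in A'}(p-a)=\pm\sum_{p\in F}(p-a)\neq0$, so $A'$ is nonempty. By (5), changing $A$ to $A'$ adds at most $7\gamma\Delta\Sigma$ to the cost. By (1), replacing $a$ with $C_{A'}$ then saves at least $\Sigma^2/(d|A'|)$. Optimality implies

$$\Sigma^2\le d\,(k+3\Sigma/\Delta)\cdot7\gamma\Delta\Sigma .$$

Since $21d\gamma\le1/2$, we obtain $\Sigma\le14d\gamma k\Delta$. Each class therefore contributes at most $98d\gamma^2k\Delta^2$. □

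### 6.2. Sums over approximate half-spaces

The following recursion is that of the approximate discrete Radon transform [6]. Similar bounds are known for approximate range searching [15].

**Lemma 5.** *Let $0<\eta\le1/2$, and let each $p\in X$ carry a nonzero vector $\phi(p)\in\mathbb{R}^{d+1}$. There is a family of $O(\eta^{-d})$ subsets $F\subseteq X$ with the following properties.*

*(a) For every nonzero $u\in\mathbb{R}^{d+1}$, some member contains all $p$ with $\langle u,\phi(p)\rangle>\eta\|u\|_\infty\|\phi(p)\|_\infty$ and no $p$ with $\langle u,\phi(p)\rangle<-\eta\|u\|_\infty\|\phi(p)\|_\infty$.*

*(b) All pairs $(|F|,S_F)$ can be computed in $O(n+\eta^{-d}\log^{d+1}(1/\eta))$ total time. Any one member can be listed in $O(n\log(1/\eta))$ time.*

*Proof.* Normalize $u$ and all $\phi(p)$ to maximum norm $1$. Replace $u$ by a vector within $\ell_1$-distance $\eta/2$, taken from a grid of $O(\eta^{-d})$ vectors on the boundary of the cube. It suffices to treat each grid vector with error $\eta/2$.

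We handle separately the vectors $\phi(p)$ on each facet of the cube. On a facet, $\langle u,\phi(p)\rangle$ is an affine function of the remaining coordinates $y\in[-1,1]^d$. The constant case is immediate. Otherwise, divide by the linear coefficient of largest absolute value, which is at most $1$. We prepare a structure for each possible position of this coefficient; suppose it is the last. The task is then to compare $y_d+\langle\theta,y'\rangle$ with a threshold, with error at most $\eta/2$, where $y=(y',y_d)$ and $\theta\in[-1,1]^{d-1}$.

Let $N=2^L$ be the least power of two with $d(L+2)/N\le\eta/2$. Subdivide $[-1,1]^{d-1}$ dyadically down to depth $L$, and let $\theta_Q$ be the centre of a cube $Q$. Let $y^{(j)}$ be $y'$ rounded down to multiples of $2^j/N$.

At a cube $Q$ of depth $j$, the *key* of $y$ is a pair $(y^{(j)},b_Q)$. At the root, $b_Q$ is $y_d$ rounded down to a multiple of $1/(2N)$. For a child $Q'$ of $Q$ we set

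$$b_{Q'}=b_Q+\langle\theta_{Q'}-\theta_Q,\,y^{(j)}\rangle.$$

The coordinates of $\theta_{Q'}-\theta_Q$ are $\pm2^{-j-1}$. So $b_Q$ is always a multiple of $1/(2N)$ in $[-d,d]$, and each step adds at most $d/(2N)$ to $|b_Q-y_d-\langle\theta_Q,y'\rangle|$. At a leaf containing $\theta$, the value $b_Q$ is thus within $\eta/2$ of $y_d+\langle\theta,y'\rangle$.

For each cube, store the number and the sum of the points $p$ having each key. The key at a child is determined by the key at its parent, so each table is computed from the table of the parent alone. At depth $j$ there are $2^{j(d-1)}$ tables, each with $O(N(N/2^j)^{d-1})$ entries. Every level therefore takes $O(N^d)$ time.

Prefix sums over $b_Q$ at the leaves answer each query in constant time. To list a member, recompute the keys of the points along the relevant paths. □

### 6.3. Choosing the coordinates

If the clusters are far apart, $k\Delta^2$ may be much larger than $W^*$. We then need finer resolution near the optimal hyperplane, which we locate by a rough solution. That axis-parallel cuts give a constant-factor approximation is known [11].

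**Lemma 6.** *A bipartition with distinct centroids and weight $U\le9dW^*$ can be found in $O(n\log n)$ time.*

*Proof.* Sort by each coordinate and evaluate all axis-parallel cuts by prefix sums. In some coordinate, $a$ and $b$ differ by at least $\Delta/\sqrt d$. Consider the cut halfway between them in that coordinate. A point sent away from its own centroid is at distance at least $\Delta/(2\sqrt d)$ from it. Its distance from the other centroid is therefore at most $1+2\sqrt d\le3\sqrt d$ times as large. □

Let $a_0,b_0$ be the centroids of this bipartition. If $U=0$ it is optimal, so assume $U>0$. Put

$$h_1(p)=\|p-b_0\|^2-\|p-a_0\|^2,\qquad\xi=\min\{\Delta,\sqrt{U/k}\}.$$

**Lemma 7.** *For some $h_0\in\{0,h_1,-h_1\}$ we have $h(p)-h_0(p)=\langle g,p\rangle+g_0$, where $\|g\|\le8\xi$ and $|g_0|\le10\xi\Delta$.*

*Proof.* If $\Delta\le4\sqrt{U/k}$, then $\xi\ge\Delta/4$ and $h_0=0$ works.

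Otherwise $\xi=\sqrt{U/k}<\Delta/4$. By averaging, some $p\in A$ satisfies

$$\|p-a\|^2+\operatorname{dist}(p,\{a_0,b_0\})^2\le(W^*+U)/k\le2\xi^2 .$$

So $a$ is within $2\xi$ of $a_0$ or $b_0$. The same holds for $b$, since $|B|\ge k$. The two nearby centroids are different, because $\Delta>4\xi$. Up to a change of sign of $h_1$, we may thus assume $\|a-a_0\|,\|b-b_0\|\le2\xi$. Expanding $h-h_1$ gives both bounds. □

Suppose we know $h_0$, a number $\Delta'\in[\Delta,2\Delta]$ and a number $\xi'\in[\xi,2\xi]$. The $d+2$ coordinates of

$$\Phi(p)=\big(h_0(p)/\xi',\ p,\ \Delta'\big)$$

are affine functions on $\mathbb{R}^d$, so they satisfy a nontrivial linear relation, which we can compute. Delete a coordinate whose coefficient in this relation has largest absolute value, and call the result $\phi(p)\in\mathbb{R}^{d+1}$. The deleted coordinate is a combination of the others with coefficients in $[-1,1]$. Since $\Phi(p)\neq0$, also $\phi(p)\ne0$.

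Algorithm 1 tries all the relevant values. The constant $\eta_0>0$ in it depends only on $d$.

**Algorithm 1** Approximating the unconstrained problem

```
Input:  a set X of n points with centroid 0, and ε in (0, 1/2]
Output: a bipartition of weight at most (1+ε)W*
1: best := the bipartition of Lemma 6;  U := its weight
2: if U = 0 then return best
3: η := η₀·√ε;  r := the largest norm of a point of X
4: for h₀ in {0, h₁, −h₁} do
5:   for Δ' = 2r, r, r/2, ... while Δ' ≥ r/√n do
6:     for k' = 1, 2, 4, ... while k' ≤ n do
7:       ξ' := min{Δ', √(U/k')};  compute φ(p) for all p
8:       compute (|F|, S_F) for all sets F of Lemma 5
9:       for each F with 0 < |F| < n do
10:        if its gain exceeds that of best then record F as best
11: list and return best
```

**Theorem 3.** *Algorithm 1 computes a $(1+\varepsilon)$-approximate solution of the unconstrained problem in deterministic $\tilde O(n+\varepsilon^{-d/2})$ time.*

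*Proof.* Lines 7–10 are executed $O(\log^2n)$ times, and each gain is computed in constant time by Proposition 1. The time bound follows from Lemma 5.

Separating a point of norm $r$ from the others has gain at least $r^2$, while the optimal gain is at most $n\Delta^2$. Hence $r/\sqrt n\le\Delta\le2r$. Some iteration therefore uses the function $h_0$ of Lemma 7, with $\Delta'\in[\Delta,2\Delta]$ and $k'\in[k/2,k]$. In that iteration $\xi'\in[\xi,2\xi]$.

We have $h(p)=\langle(\xi',g,g_0/\Delta'),\Phi(p)\rangle$, and the first vector has maximum norm at most $10\xi$. Eliminating the deleted coordinate gives $h(p)=\langle u,\phi(p)\rangle$ with $\|u\|_\infty\le20\xi$. Lemma 7 also gives

$$\|\phi(p)\|_\infty\le|h(p)|/\xi+10(\|p\|+\Delta).$$

Let $F$ be the set that Lemma 5(a) provides for $u$. Every $p\in A\triangle F$ satisfies

$$|h(p)|\le20\eta|h(p)|+200\eta\xi(\|p\|+\Delta).$$

If $\eta_0$ is small enough, such a point lies in the set $Z$ of Lemma 4 for $\gamma=400\eta\xi/\Delta\le1/(42d)$. By (5),

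$$W(F,X\setminus F)\le W^*+O(\eta^2k\xi^2)\le W^*+O(\eta^2U)\le(1+\varepsilon)W^*.$$

If $0<|F|<n$, the algorithm considers $F$. Otherwise $W(X)\le(1+\varepsilon)W^*$, and every bipartition is good enough. □

## 7. Approximating the size constrained problem

Under size constraints we reduce to the plane. Projections onto a net of planes have been used to approximate the diameter [7]. Here all the planes contain the line given by Lemma 6, which makes the error small relative to the optimal weight.

**Theorem 4.** *Suppose the planar problem with admissible sizes $\mathcal K$ can be solved exactly in time $t(n)\ge n$. Then 2-SCC-$d$ with the same sizes can be approximated within $1+\varepsilon$ in $O(n\log n+\varepsilon^{-(d-2)/2}\,t(n))$ time.*

*Proof.* Assume $C_X=0$. The line through $a_0$ and $b_0$ contains the origin. Let $e$ be a unit vector on it, and let $p^\perp$ be the component of $p$ orthogonal to $e$. Then $\sum_p\|p^\perp\|^2\le U\le9dW^*$.

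Put $\eta=\sqrt{\varepsilon/(9d)}$ and take an $\eta$-net of the unit sphere of $e^\perp$, of size $O(\eta^{-(d-2)})$. For each $e'$ in the net, project $X$ onto the plane spanned by $e$ and $e'$ and solve the planar problem. Return the solution of least weight in $\mathbb{R}^d$.

By Proposition 1, projection never increases a gain. Let $\{A,B\}$ be an optimal admissible bipartition, with $|A|=k$. Choose $e'$ within $\eta$ of the direction of $S_A^\perp$, or arbitrarily if $S_A^\perp=0$. The corresponding projection decreases the gain of $\{A,B\}$ by at most

$$\eta^2\frac{n\|S_A^\perp\|^2}{k(n-k)}\le\eta^2\sum_p\|p^\perp\|^2\le\varepsilon W^*.$$

The first inequality is Proposition 1 applied to the points $p^\perp$. Since $W^*\le W(A,B)$, the claim follows. □

Degenerate projections are handled by symbolic perturbation. After $O(n\log n)$ preprocessing, the plain algorithm of [18] spends $O(\log^2n)$ time per $k$-set and $(k+1)$-set. Gu's preprint [16, Theorem 1.3] states that $n$ points in general position in the plane have $O(nk^\delta)$ $k$-sets, for every $\delta>0$. Running that algorithm once for each admissible size gives the following.

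**Corollary 2.** *Given the bound of [16], 2-SCC-$d$ can be approximated within $1+\varepsilon$ in $O(|\mathcal K|\,n^{1+\delta}\varepsilon^{-(d-2)/2})$ time, for every $\delta>0$.*

For tolerance $n^\beta$ and $\varepsilon=n^{-2}$ this is $O(n^{d-1+\beta+\delta})$, which matches Theorem 2 for every $d$ and $\beta$. None of Theorems 1–4 depends on [16].

## 8. Conclusions

Under Hypothesis H, the unconstrained and the full 2-clustering problems in $\mathbb{R}^d$ have time exponent exactly $d$. Approximating the unconstrained problem takes $\tilde O(n+\varepsilon^{-d/2})$ time, and under the same hypothesis the exponent $d/2$ cannot be lowered. Theorem 2 itself is unconditional, so it remains informative if H fails: the exponent of 2-means is always at least $d$ times the best constant $c$ for Max-CSP.

Prescribing equal cluster sizes lowers our bound by one power of $n$. Given Gu's result, this bound is attained by exact algorithms in the plane and by $(1+n^{-2})$-approximation in every dimension. We have not matched it with an exact algorithm for $d\ge3$. Doing so would require either a near-optimal bound on $k$-sets in $\mathbb{R}^d$ or a way to find the best $k$-set without listing them all.

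## References

[1] J. Alman, B. Li, N. Pant, K. Pratt, and R. Williams. Finding hypercliques faster than brute force. arXiv:2611.05082, 2026.

[2] J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

[3] D. Aloise, A. Deshpande, P. Hansen, and P. Popat. NP-hardness of Euclidean sum-of-squares clustering. *Machine Learning*, 75, 2009.

[4] T. Bai, F. Fomin, and X. Xu. Exact Euclidean k-means: faster in the plane, hard beyond it. arXiv:2612.26377, 2026.

[5] A. Bertoni, M. Goldwurm, J. Lin, and F. Saccà. Size constrained distance clustering: separation properties and some complexity results. *Fundamenta Informaticae*, 115:125–139, 2012.

[6] M. L. Brady. A fast discrete approximation algorithm for the Radon transform. *SIAM Journal on Computing*, 27:107–119, 1998.

[7] T. M. Chan. Approximating the diameter, width, smallest enclosing cylinder, and minimum-width annulus. *International Journal of Computational Geometry and Applications*, 12:67–85, 2002.

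[8] V. Cohen-Addad, Karthik C. S., D. Saulpic, and C. Schwiegelshohn. Near-optimal bounds for parameterized Euclidean k-means. arXiv:2603.28268, 2026.

[9] V. Cohen-Addad, D. Saulpic, and C. Schwiegelshohn. A new coreset framework for clustering. In *Proc. STOC*, 2021.

[10] E. Dantsin and A. Wolpert. MAX-SAT for formulas with constant clause density can be solved faster than in $O(2^n)$ time. In *Proc. SAT*, 2006.

[11] S. Dasgupta, N. Frost, M. Moshkovitz, and C. Rashtchian. Explainable k-means and k-medians clustering. arXiv:2002.12538, 2020.

[12] H. Edelsbrunner, J. O'Rourke, and R. Seidel. Constructing arrangements of lines and hyperplanes with applications. *SIAM Journal on Computing*, 15:341–363, 1986.

[13] N. Fischer. Beyond 3SUM-hardness for geometric problems. arXiv:2610.32162, 2026.

[14] N. Fischer. The hyperclique hypothesis is false. arXiv:2611.03880, 2026.

[15] G. D. da Fonseca and D. M. Mount. Approximate range searching: the absolute model. *Computational Geometry*, 43:434–444, 2010.

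[16] Q. Gu. Planar k-sets and halving lines: the exponent is one. Preprint, Hexagon 2612.02442v1, 2026.

[17] M. Inaba, N. Katoh, and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. In *Proc. 10th Symposium on Computational Geometry*, pages 332–339, 1994.

[18] J. Lin, A. Bertoni, and M. Goldwurm. Exact algorithms for size constrained 2-clustering in the plane. *Theoretical Computer Science*, 629:80–95, 2016.

[19] J. Matoušek. On approximate geometric k-clustering. *Discrete & Computational Geometry*, 24:61–84, 2000.

[20] A. Munteanu, S. Omlor, and J. M. Phillips. Hardness of high-dimensional linear classification. arXiv:2603.19061, 2026.

[21] A. Pinkus. *Ridge Functions.* Cambridge University Press, 2015.

[22] D. A. Plaisted. New NP-hard and NP-complete polynomial and integer divisibility problems. *Theoretical Computer Science*, 31:125–138, 1984.

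[23] R. Schuler. An algorithm for the satisfiability problem of formulas in conjunctive normal form. *Journal of Algorithms*, 54:40–44, 2005.
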